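# How Short Is the Proof of the Largest Sparsity Pattern Recoverable by 1-Norm Minimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaba, Zhao, Vidal, Robinson and Mallada showed that the supports on which $\ell_1$-minimization always succeeds form a simplicial complex. They described this complex in two ways, through extreme points and through null vectors of minimal support. We give a short, self-contained proof of their result. Its central step is an explicit formula that splits any nonzero null vector whose support is not minimal into two sparser null vectors, without cancellation. The proof needs no compactness, polyhedral theory or dimension count, and it invokes no external theorem. We also derive their criteria for graph incidence matrices and partial discrete Fourier transforms, the latter in a form valid in every dimension.

## I. Introduction

Sparse recovery seeks a signal $\bar x\in\mathbb R^n$ from measurements $\Phi\bar x$, given information about the support of $\bar x$. The standard method selects the vector of least $\ell_1$-norm that matches the measurements. Its success for all signals supported inside a given set is governed by the classical nullspace property [3, Thm. 4.4].

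Kaba et al. [1], extending their work on graphs [2], determined the largest family of supports on which this method succeeds for a fixed $\Phi$. Their main result says that this family is the *maximum abstract simplicial complex* (MASC) of $\Phi$ [1, Thms. 2–3]. It also says that membership can be tested on the extreme points of the $\ell_1$-ball of the nullspace, and that these are exactly the normalized null vectors of minimal support [1, Props. 2–4]. The framework has since been applied to linear dynamical systems [4].

The proof in [1] is geometric. It uses the maximum principle for convex functions, partitions the $\ell_1$-sphere into relatively open simplices, and studies the dimensions and boundaries of their intersections with the nullspace. A shorter route is available through Rockafellar's theorem [5] that every vector in a subspace is a sum, without cancellation, of vectors of minimal support. That theorem then carries the difficulty. It can be deduced from the Minkowski–Weyl theorem [7, Lem. 2.1], or proved by an induction with two successive eliminations [6, Lem. 2 and Thm. 3]. The latter gives the simplest earlier route that we know.

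Here we ask how much of this work is necessary. We borrow an idea from the theory of extreme points in subspaces of $L^1$, which goes back to de Leeuw and Rudin [8] (see [9, Lem. 2.1]): look at the ratio of two vectors. If this ratio is rescaled to have minimum $0$ and maximum $1$, it splits a vector into two pieces that are *both* sparser. Both characterizations follow from this observation.

The main statements are due to [1]. Our contributions are the following.

1. We identify the MASC with the largest recoverable pattern using one triangle inequality and its equality case (§III).
2. We obtain both characterizations of the MASC from one splitting formula (§IV). Thms. 1 and 2 together give the main result of [1] in full.
3. We deduce the criteria of [1] for incidence matrices (§V) and partial Fourier matrices (§VI). For low-pass Fourier measurements, the assumption of prime dimension turns out to be unnecessary.

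## II. Preliminaries

### A. Notation

Coordinates are indexed by $\mathcal U_n:=\{0,\dots,n-1\}$. For $S\subseteq\mathcal U_n$, we write $S^c$ for its complement and $x_S$ for the restriction of $x$ to $S$. The unit ball and unit sphere of the $\ell_1$-norm in $\mathbb R^n$ are $\mathbb B_1^n$ and $\mathbb S_1^{n-1}$.

A point $x$ of a convex set $K$ is *extreme*, written $x\in\operatorname{Ext}(K)$, if $x+z\in K$ and $x-z\in K$ together force $z=0$. A nonzero vector $x$ in a subspace $\mathcal V$ has *minimal support*, written $x\in\operatorname{MinSupp}(\mathcal V)$, if no nonzero $z\in\mathcal V$ satisfies $\operatorname{Supp}(z)\subsetneq\operatorname{Supp}(x)$.

### B. Recovery by $\ell_1$-Minimization

Throughout, $\Phi\in\mathbb R^{m\times n}$ is arbitrary and $\mathcal V:=\operatorname{Null}(\Phi)$. A signal $\bar x\in\mathbb R^n$ is *recovered* if it is the unique minimizer of $\|x\|_1$ subject to $\Phi x=\Phi\bar x$. Equivalently,

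$$\|\bar x-\eta\|_1-\|\bar x\|_1>0\quad\text{for all }\eta\in\mathcal V\setminus\{0\}.\tag{1}$$

## III. Recoverable Supports as a Simplicial Complex

We use the terminology of [1].

**Definition 1.** Let $\mathcal T$ be a family of subsets of $\mathcal U_n$.

- $\mathcal T$ is an *abstract simplicial complex* (ASC) if it is nonempty and closed under taking subsets.
- $\Phi$ has the *generalized nullspace property* (GNUP) with respect to $\mathcal T$ if $\|\eta_S\|_1<\|\eta_{S^c}\|_1$ for all $S\in\mathcal T$ and all $\eta\in\mathcal V\setminus\{0\}$.
- The *MASC* $\mathcal T_{\max}(\Phi)$ is the union of all ASCs with respect to which $\Phi$ has the GNUP.

The next proof is the classical nullspace argument [3, Thm. 4.4]. The test signal is padded, as in [1, Thm. 3], so that its support is exactly $S$. Doing this at the outset removes the need for separate cases.

**Theorem 1.** *For $S\subseteq\mathcal U_n$, the following are equivalent.*

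- *(a) Every $\bar x$ with $\operatorname{Supp}(\bar x)=S$ is recovered.*
- *(b) Every $\bar x$ with $\operatorname{Supp}(\bar x)\subseteq S$ is recovered.*
- *(c) $\|\eta_S\|_1<\|\eta_{S^c}\|_1$ for all $\eta\in\mathcal V\setminus\{0\}$.*

*The sets $S$ with these properties form an ASC, equal to $\mathcal T_{\max}(\Phi)$. Thus, for any family $\mathcal T$, recovery of every signal with support in $\mathcal T$ is equivalent to the GNUP with respect to $\mathcal T$, and also to $\mathcal T\subseteq\mathcal T_{\max}(\Phi)$.*

*Proof.* If $\operatorname{Supp}(\bar x)\subseteq S$, then every $\eta$ satisfies

$$\|\bar x-\eta\|_1-\|\bar x\|_1=\|\eta_{S^c}\|_1+\sum_{k\in S}\big(|\bar x_k-\eta_k|-|\bar x_k|\big)\ \ge\ \|\eta_{S^c}\|_1-\|\eta_S\|_1.\tag{2}$$

By (1), this gives (c)⇒(b). The implication (b)⇒(a) is trivial.

For (a)⇒(c), fix $\eta\in\mathcal V\setminus\{0\}$. Let $\bar x$ vanish off $S$, and for $k\in S$ put $\bar x_k=\eta_k$ if $\eta_k\ne0$ and $\bar x_k=1$ otherwise. Then $\operatorname{Supp}(\bar x)=S$ and (2) is an equality, so (1) gives (c).

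The sets satisfying (b) include $\emptyset$ and are closed under taking subsets, so they form an ASC. By (c), the GNUP holds with respect to $\mathcal T$ exactly when $\mathcal T$ is contained in this ASC. Hence this ASC is $\mathcal T_{\max}(\Phi)$. ∎

## IV. Characterizations of the MASC

### A. Splitting a Null Vector

**Lemma 1.** *Let $\eta,z\in\mathcal V$ be linearly independent, with $\operatorname{Supp}(z)\subseteq\operatorname{Supp}(\eta)$. Then there are nonzero $u,v\in\mathcal V$, both with support strictly contained in $\operatorname{Supp}(\eta)$, such that*

$$\eta=u+v\qquad\text{and}\qquad|\eta_k|=|u_k|+|v_k|\ \text{ for all }k.\tag{3}$$

*Proof.* The ratios $z_k/\eta_k$, for $k\in\operatorname{Supp}(\eta)$, are not all equal. Let $a<b$ be the smallest and the largest, and put

$$u:=\frac{z-a\eta}{b-a},\qquad v:=\frac{b\eta-z}{b-a}.\tag{4}$$

Both vectors vanish off $\operatorname{Supp}(\eta)$. On $\operatorname{Supp}(\eta)$ we have $u_k=t_k\eta_k$ and $v_k=(1-t_k)\eta_k$, where $t_k=(z_k/\eta_k-a)/(b-a)\in[0,1]$. This gives (3). Since $t_k$ takes both values $0$ and $1$, each of $u,v$ is nonzero and has smaller support than $\eta$. ∎

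We call (3) a *splitting* of $\eta$. The lemma can be read in two ways.

- **(S1)** A nonzero $\eta\in\mathcal V$ whose support is not minimal has a splitting. Indeed, take for $z$ any nonzero vector of $\mathcal V$ with $\operatorname{Supp}(z)\subsetneq\operatorname{Supp}(\eta)$.
- **(S2)** If $\eta$ has minimal support, every $z\in\mathcal V$ with $\operatorname{Supp}(z)\subseteq\operatorname{Supp}(\eta)$ is a multiple of $\eta$. Otherwise $u$ would contradict minimality.

**Example 1.** Let $\Phi=[1\ \ 1\ \ 1]$, $\eta=(3,-1,-2)$ and $z=(0,1,-1)$. The ratios are $0,-1,\tfrac12$, and (4) gives $\eta=(2,0,-2)+(1,-1,0)$. No agreement between the signs of $z$ and $\eta$ is required.

### B. Vectors of Minimal Support

**Proposition 1.** *Let $S\subseteq\mathcal U_n$ and $\rho\in\mathbb R$. If $\|\eta_S\|_1<\rho\|\eta\|_1$ holds for all $\eta\in\operatorname{MinSupp}(\mathcal V)$, then it holds for all $\eta\in\mathcal V\setminus\{0\}$.*

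*Proof.* Use induction on $|\operatorname{Supp}(\eta)|$. If the support of $\eta$ is not minimal, split $\eta=u+v$ by (S1) and add the inequalities for $u$ and $v$. By (3), their sum is the inequality for $\eta$. ∎

### C. Extreme Points

**Proposition 2.** *If $\mathcal V\ne\{0\}$, then $\operatorname{Ext}(\mathcal V\cap\mathbb B_1^n)=\operatorname{MinSupp}(\mathcal V)\cap\mathbb S_1^{n-1}$.*

*Proof.* [⊆] Let $\eta$ be extreme. Since $\mathcal V\neq\{0\}$, we have $\|\eta\|_1=1$. A splitting would express $\eta$ as a convex combination of $u/\|u\|_1$ and $v/\|v\|_1$, with weights $\|u\|_1$ and $\|v\|_1$. Both points differ from $\eta$, as their supports are smaller. So $\eta$ has no splitting, and its support is minimal by (S1).

[⊇] Let $\eta$ have minimal support $T$ and norm $1$, and suppose $\eta\pm z\in\mathcal V\cap\mathbb B_1^n$. The triangle inequality on $T$ gives

$$2\ \ge\ \|\eta+z\|_1+\|\eta-z\|_1\ \ge\ 2+2\|z_{T^c}\|_1 .$$

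Thus $z_{T^c}=0$, and $z=c\eta$ for some $c\in\mathbb R$ by (S2). Now $|1\pm c|\le1$ forces $c=0$. ∎

The two characterizations follow at once.

**Theorem 2.** *For every $\Phi\in\mathbb R^{m\times n}$,*

$$\begin{aligned}\mathcal T_{\max}(\Phi)&=\{S\subseteq\mathcal U_n:\ \|z_S\|_1<\tfrac12\ \text{ for all }z\in\operatorname{MinSupp}(\mathcal V)\cap\mathbb S_1^{n-1}\}\\&=\{S\subseteq\mathcal U_n:\ \|z_S\|_1<\tfrac12\ \text{ for all }z\in\operatorname{Ext}(\mathcal V\cap\mathbb B_1^n)\}.\end{aligned}$$

*Proof.* If $\mathcal V=\{0\}$, all three families contain every $S$. Otherwise, write Thm. 1(c) as $\|\eta_S\|_1<\frac12\|\eta\|_1$. Prop. 1 gives the first equality, and Prop. 2 gives the second. ∎

This completes the proof of the main result of [1].

**Remark 1.** The existence of splittings is known from [5], [6]. The saving comes from formula (4).

- In [6], a first elimination, whose direction depends on the signs, produces a sparser vector that agrees in sign with $\eta$. The induction hypothesis extracts from it a vector of minimal support. A second elimination subtracts a multiple of that vector from $\eta$, and the induction hypothesis is used again. Formula (4) gives both pieces directly, before any induction.
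- In [9, Lem. 2.1], the ratio is normalized to have weighted mean zero. This exhibits $\eta$ as a midpoint, but need not reduce either support. To reach Prop. 1 that way, one would still need compactness and the maximum principle.

## V. Application to Graph Incidence Matrices

Let $A$ be the incidence matrix of a simple directed graph $\mathcal G$ with edge set $\mathcal U_n$. Each column has a $-1$ at the tail of its edge, a $+1$ at the head, and zeros elsewhere. Cycles may use edges in either direction, and we identify a simple cycle $C$ with its edge set. Traversing $C$ defines a vector $w(C)\in\operatorname{Null}(A)$, equal to $+1$ on forward edges, $-1$ on backward edges and $0$ off $C$. The *nullspace constant* is

$$\operatorname{nsc}(s,A):=\max\{\|\eta_S\|_1:\ |S|\le s,\ \eta\in\operatorname{Null}(A)\cap\mathbb B_1^n\}.$$

The following is [1, Cor. 1 and Thm. 4]. The first paragraph of the proof is standard [10, Ch. 14].

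**Corollary 1.** *Suppose that $\mathcal G$ contains a cycle, and let $g$ be the length of a shortest one.*

- *(i) The extreme points of $\operatorname{Null}(A)\cap\mathbb B_1^n$ are the vectors $\pm w(C)/|C|$, where $C$ is a simple cycle.*
- *(ii) $S\in\mathcal T_{\max}(A)$ if and only if $|S\cap C|<|C|/2$ for every simple cycle $C$.*
- *(iii) $\operatorname{nsc}(s,A)=\min\{1,s/g\}$. All $s$-sparse signals are recovered if and only if $s<g/2$.*

*Proof.* Let $\eta$ be a nonzero null vector. No vertex meets exactly one edge of $\operatorname{Supp}(\eta)$, so this support contains a simple cycle $C$. If $\eta$ has minimal support, it is proportional to $w(C)$ by (S2). Conversely, each $w(C)$ has minimal support, because a proper subset of $C$ contains no cycle.

Parts (i) and (ii) now follow from Prop. 2 and Thm. 2. For (iii), the maximum of $|S\cap C|/|C|$ over $|S|\le s$ and simple cycles $C$ is $\min\{1,s/g\}$. Prop. 1, applied with every $\rho>\min\{1,s/g\}$, shows that no other null vector gives a larger ratio. The recovery statement follows from Thm. 1. ∎

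## VI. Application to Partial DFT Matrices

### A. Notation and Preliminaries

Let $\xi:=e^{-2\pi i/n}$. The discrete Fourier transform (DFT) is the unitary matrix $\mathcal F_n:=(\xi^{kl}/\sqrt n)_{k,l\in\mathcal U_n}$. We write $\mathcal F_\Omega$ for its rows indexed by a nonempty set $\Omega$, and $\mathcal F_{\Omega,\Gamma}$ for the further restriction to the columns in $\Gamma$.

Signals remain real, so row $k$ and row $-k$ carry the same information. As in [1], we therefore assume $\Omega=-\Omega \pmod n$, and we put $m:=|\Omega|$. Replacing each pair of conjugate rows by its real and imaginary parts gives

$$\mathcal F_\Omega=M\Phi,\tag{5}$$

where $M\in\mathbb C^{m\times m}$ is invertible and $\Phi\in\mathbb R^{m\times n}$ has rank $m$. The two dictionaries define the same real recovery problem, so we set $\mathcal T_{\max}(\mathcal F_\Omega):=\mathcal T_{\max}(\Phi)$.

Chebotarëv's theorem states that every square submatrix of $\mathcal F_n$ is nonsingular when $n$ is prime [11, Lem. 1.3]. It is also used in [1]. We need it only for the last sentence of the next theorem.

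### B. The MASC of a Partial DFT Matrix

For prime $n$, the following result, together with Thm. 1, is [1, Thm. 6]. The proof uses the classical description of vectors of minimal support by Cramer's rule.

**Theorem 3.** *Let $n$ be arbitrary. Then $S\in\mathcal T_{\max}(\mathcal F_\Omega)$ if and only if*

$$\sum_{k\in\Gamma\cap S}|\det\mathcal F_{\Omega,\Gamma\setminus\{k\}}|\ <\ \sum_{k\in\Gamma\setminus S}|\det\mathcal F_{\Omega,\Gamma\setminus\{k\}}|\tag{6}$$

*for every $\Gamma\subseteq\mathcal U_n$ with $|\Gamma|=m+1$ and $\operatorname{rank}\mathcal F_{\Omega,\Gamma}=m$. If $n$ is prime, the rank condition is automatic.*

*Proof.* Write $\Phi_\Gamma$ for the columns of $\Phi$ indexed by $\Gamma$. By (5), the ranks of $\Phi_\Gamma$ and $\mathcal F_{\Omega,\Gamma}$ agree. Let $\Gamma=\{k_0<\dots<k_m\}$ satisfy $\operatorname{rank}\Phi_\Gamma=m$. Define $\nu^\Gamma\in\mathbb R^n$ to be zero off $\Gamma$, with

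$$\nu^\Gamma_{k_t}:=(-1)^t\det\Phi_{\Gamma\setminus\{k_t\}}.$$

This vector is nonzero. Each entry of $\Phi\nu^\Gamma$ is the expansion of a determinant with a repeated row, so $\Phi\nu^\Gamma=0$. The null vectors supported in $\Gamma$ form a line, so $\nu^\Gamma$ spans this line and has minimal support.

Conversely, let $z$ have minimal support and pick $j\in\operatorname{Supp}(z)$. The columns in $\operatorname{Supp}(z)\setminus\{j\}$ are independent. Extend them to a set $B$ of $m$ independent columns. Then $j\notin B$, because the columns in $\operatorname{Supp}(z)$ are dependent. Hence $z$ is a multiple of $\nu^{B\cup\{j\}}$.

By Thm. 2, $S\in\mathcal T_{\max}(\mathcal F_\Omega)$ if and only if $\|\nu^\Gamma_S\|_1<\|\nu^\Gamma_{S^c}\|_1$ for all these $\Gamma$. Multiplying by $|\det M|$ gives (6). The final assertion follows from Chebotarëv's theorem. ∎

For low-pass measurements, the Vandermonde computation of [1] verifies the rank condition directly. Thus [1, Cor. 2] holds for composite $n$ as well. Put $f_\Gamma(y):=\prod_{l\in\Gamma}(y-\xi^l)$.

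**Corollary 2.** *Let $n$ be arbitrary and $\Omega=\{-\bar m,\dots,\bar m\}\pmod n$, with $m=2\bar m+1<n$. Then $S\in\mathcal T_{\max}(\mathcal F_\Omega)$ if and only if*

$$\sum_{k\in\Gamma\cap S}|f'_\Gamma(\xi^k)|^{-1}<\sum_{k\in\Gamma\setminus S}|f'_\Gamma(\xi^k)|^{-1}$$

*for all $\Gamma\subseteq\mathcal U_n$ with $|\Gamma|=m+1$. The same holds with $|f_{\Gamma^c}(\xi^k)|$ in place of $|f'_\Gamma(\xi^k)|^{-1}$.*

*Proof.* Multiplying column $l$ by $\sqrt n\,\xi^{\bar ml}$ and reordering the rows turns $\mathcal F_{\Omega,\Gamma\setminus\{k\}}$ into a Vandermonde matrix with distinct nodes $\xi^l$. Hence, for $k\in\Gamma$,

$$|\det\mathcal F_{\Omega,\Gamma\setminus\{k\}}|=\frac{n^{-m/2}\prod_{l,r\in\Gamma,\ l<r}|\xi^l-\xi^r|}{|f'_\Gamma(\xi^k)|}>0.$$

The rank condition therefore holds. The numerator does not depend on $k$, so it cancels from (6). Finally, differentiating $f_\Gamma(y)f_{\Gamma^c}(y)=y^n-1$ at $\xi^k$ gives $|f_{\Gamma^c}(\xi^k)|=n|f'_\Gamma(\xi^k)|^{-1}$. ∎

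## VII. Conclusion

We have reduced the description in [1] of the largest recoverable sparsity pattern to two coordinatewise computations. Inequality (2) and its equality case identify the recoverable supports with the MASC. Formula (4) reduces the membership test to vectors of minimal support and identifies their normalizations with the extreme points. For a particular dictionary, it remains only to list these vectors: they are cycles for incidence matrices and vectors of maximal minors for partial DFT matrices.
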